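\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\EX{\mathbb{E}}
\def\X{\mathcal{X}}
\def\W{\mathcal{W}}
\def\E{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\bz{{\bf z}}
\def\one{{\bf 1}}
\def\gep{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{The Price of Strong Convexity in Learning with General Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalization bounds for linear classifiers and bilinear similarity functions are usually proved either by estimating a Rademacher average or by finding a strongly convex regularizer. For the familiar vector and matrix norms the two methods agree up to logarithmic factors in the dimension. In this paper, we determine how far apart they can be for a general norm on $\R^d$. We prove that strong convexity always recovers the distribution-free Rademacher constant within a factor of order $d^{1/4}$, and we construct a norm for which it loses a factor of order $d^{1/4}/\sqrt{\log d}$. The same loss is incurred by the uniform stability analysis of every regularizer, convex or not, and by every online algorithm. In geometric terms, the largest ratio between the martingale type 2 and Rademacher type 2 constants of a $d$-dimensional space is $d^{1/4}$, up to a factor $O(\sqrt{\log d})$. The classical theorems of James and John place this ratio between $\sqrt{\log d}$ and $\sqrt d$. As an application, we give a matrix norm for which similarity learning generalizes from $O(\log d)$ examples, whereas a stability analysis of any regularizer on its unit ball needs $\Omega(\sqrt d)$ examples.
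\end{abstract}

\parindent=0cm

\section{Introduction}

Linear classifiers, metrics and similarity functions are commonly learnt under a norm constraint which expresses prior knowledge such as sparsity or low rank. There are two main approaches to the generalization analysis of such methods. The first estimates the Rademacher average of the norm ball \cite{BM}, typically by a Khinchin-type inequality. The second looks for a function which is strongly convex and has a small range on the ball. Such a function bounds the Rademacher average \cite{KST,KSST}. It also gives a uniformly stable regularization scheme \cite{BE} and an online algorithm \cite{SST}.

Both approaches have been used in similarity learning. Bellet et al.\ \cite{Bellet} analyzed Frobenius-norm regularization through uniform stability. Guo and Ying \cite{GY} turned to Rademacher averages in order to treat general matrix norms, which need not be strongly convex. At the end of their paper they compared the two approaches. For the $L^1$-norm and the mixed $(2,1)$-norm, they found that a strongly convex surrogate recovers the same bounds of order $\sqrt{\log d/m}$, where $d$ is the dimension and $m$ is the sample size. This raises a basic question. \emph{Does every norm have such a surrogate, or is the Rademacher approach really more powerful?}

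In infinite dimensions the two approaches differ, because of James' non-reflexive space of type 2 \cite{James78}. In dimension $d$, however, the standard argument with this space gives a gap of only $\sqrt{\log d}$, a factor already present in the bounds just quoted. John's theorem shows that the gap is at most of order $\sqrt d$. To our knowledge it was not known whether the gap is polylogarithmic or polynomial.

In this paper, we show that the gap is $d^{1/4}$, up to a factor $O(\sqrt{\log d})$. The upper bound holds for every bounded class of linear predictors and every input space. The lower bound holds in the standard setting where the inputs range over the unit ball of a norm and the predictors over the unit ball of its dual. It applies to all regularizers and all online algorithms. The main step is to compress a binary tree with $2^k$ leaves from James' space into about $k^2$ dimensions, while keeping the Khinchin-type inequality for \emph{all} vectors of the new space.

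The paper is organized as follows. Section \ref{sec:main} states the main theorems and illustrates them with examples, and Section \ref{sec:related} discusses related work. Section \ref{sec:upper} constructs strongly convex regularizers for general norms. Section \ref{sec:rad} constructs the separating norm and estimates its Rademacher averages. Section \ref{sec:lower} derives the consequences for learning algorithms and proves the examples. Section \ref{sec:conclusion} concludes. The classical facts that we use are stated in the Appendix.

\section{Regularization Formulation and Main Results}\label{sec:main}

We first introduce some notation. Let $\N_n=\{1,\ldots,n\}$. The symbols $\sigma_i$ and $g_i$ denote independent Rademacher and standard Gaussian variables. The letters $c$ and $C$ denote positive universal constants, and logarithms are natural.

A \emph{pair} $(\W,\X)$ consists of a compact input space $\X$ spanning $\R^d$ and a compact, convex, origin-symmetric set of predictors $\W\subset\R^d$, normalized so that $\max_{w\in\W,x\in\X}|\la w,x\ra|=1$. We write
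$$h(u)=\max_{w\in\W}\la w,u\ra,\qquad \|w\|_\X=\max_{x\in\X}|\la w,x\ra|.$$
The \emph{dual pair} of a norm $N$ on $\R^d$ is obtained by taking for $\X$ the unit ball of $N$ and for $\W$ the unit ball of the dual norm. In this case $h=N$, and $\|\cdot\|_\X$ is the dual norm.

\begin{definition}
The Rademacher constant of a pair is
$$T=\sup_{m\in\N}\ \sup_{x_1,\ldots,x_m\in\X}\ \frac1{\sqrt m}\,\EX\, h\Big(\sum_{i\in\N_m}\sigma_ix_i\Big).$$
Its convexity constant $\kappa$ is the infimum of $\sup_\W f-\inf_\W f$ over all $f:\W\to\R$ such that, for $w,w'\in\W$ and $0\le t\le1$,
\begin{equation}\label{eq:sc}
f(tw+(1-t)w')\le tf(w)+(1-t)f(w')-\tfrac12t(1-t)\|w-w'\|_\X^2 .
\end{equation}
\end{definition}

Thus $T\ge1$ is the best constant in a distribution-free bound $T/\sqrt m$ on the Rademacher averages of $\W$. The theorem of Kakade et al.\ \cite{KST} bounds these averages by $\sqrt{2\kappa/m}$. Using another norm in that theorem cannot help, since any norm whose dual is at most $1$ on $\X$ dominates $\|\cdot\|_\X$. Hence $T^2\le2\kappa$, and the loss of the strong convexity approach is $\sqrt{2\kappa}/T$.

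Our first result is a reverse inequality.

\begin{theorem}\label{thm:upper}
Every pair in $\R^d$ satisfies $\kappa\le\sqrt d\;T$.
\end{theorem}

Our second and main result shows that the factor $\sqrt d$ is needed. It uses the following form of sequential shattering, see \cite{RST}. Let $V=\bigcup_{j=0}^{k-1}\{-1,1\}^j$ be the binary tree with $k$ levels. For $s\in\{-1,1\}^k$ and $j\in\N_k$, let $s_{<j}=(s_1,\ldots,s_{j-1})\in V$.

\begin{definition}
A pair shatters a tree of depth $k$ with margin $\gamma$ if there are $x_v\in\X$ for $v\in V$, and $w_s\in\W$ for $s\in\{-1,1\}^k$, such that $s_j\la w_s,x_{s_{<j}}\ra\ge\gamma$ for all $s$ and $j$.
\end{definition}

\begin{theorem}\label{thm:main}
For every $d\in\N$ and $0<\gep\le1/2$, there is a norm $N$ on $\R^d$ with the following properties.
\begin{enumerate}[(a)]
\item For every finite family of vectors $x_i\in\R^d$,
$$\EX\, N\Big(\sum_ig_ix_i\Big)\le\frac C{\sqrt\gep}\Big(\sum_iN(x_i)^2\Big)^{1/2}.$$
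\item Its dual pair shatters a tree of depth $k=\lceil d^{1/2-\gep}/20\rceil$ with margin $1/30$.
\end{enumerate}
Consequently, $T\le C/\sqrt\gep$ and $\kappa\ge c\,d^{1/2-\gep}$.
\end{theorem}

For fixed $\gep$, the Rademacher bound is free of the dimension. For $d\ge8$ we may also take $\gep=1/\log d$. We denote the resulting norm by $N_d$. It satisfies
\begin{equation}\label{eq:Nd}
T\le C\sqrt{\log d},\qquad k\ge c\sqrt d,\qquad \kappa\ge c\sqrt d .
\end{equation}

Define the martingale type 2 constant of a norm $N$ as the least $M$ such that $\EX N(\sum_tu_t)\le M(\sum_t\EX N(u_t)^2)^{1/2}$ for all finite martingale difference sequences $(u_t)$.

\begin{corollary}\label{cor:ratio}
For $d\ge8$, with suprema over all norms on $\R^d$,
$$\frac{c\sqrt d}{\log d}\le\sup\frac\kappa{T^2}\le\sqrt d,\qquad\quad
\frac{c\,d^{1/4}}{\sqrt{\log d}}\le\sup\frac MT\le\sqrt2\,d^{1/4}.$$
\end{corollary}

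We next show that giving up strong convexity does not rescue the stability approach. For a sample $\bz=\{(x_i,y_i):i\in\N_m\}$ in $\X\times\{-1,1\}$, let $\mathscr E_\bz(w)=\frac1m\sum_i(1-y_i\la w,x_i\ra)_+$. Consider the scheme
\begin{equation}\label{eq:reg}
w_\bz\in\arg\min_{w\in\R^d}\big[\mathscr E_\bz(w)+\Omega(w)\big].
\end{equation}
Here a \emph{regularizer} is any $\Omega:\R^d\to[0,\infty]$ with $\Omega(0)=0$ for which the minima are attained. It may depend on $m$, it need not be convex, and ties may be broken by any fixed rule. Let
$$\alpha=\sup_\bz\Big[\mathscr E_\bz(w_\bz)-\min_{w\in\W}\mathscr E_\bz(w)\Big].$$
Let $\beta$ be the uniform stability of (\ref{eq:reg}), that is, the largest change in $(1-y\la w_\bz,x\ra)_+$ over all $(x,y)$ when one example of $\bz$ is replaced. Stability analysis \cite{BE} bounds the expected excess risk relative to $\W$ by $\alpha+\beta$. In the online setting, the average regret is the average hinge loss over $m$ rounds minus that of the best $w\in\W$.

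\begin{theorem}\label{thm:algorithms}
Let $m\ge2$.
\begin{enumerate}[(a)]
\item Every pair in $\R^d$ has a regularizer with $\alpha+\beta\le3d^{1/4}\sqrt{T/m}$, and an online algorithm whose average regret obeys the same bound.
\item For the dual pair of $N_d$, every regularizer satisfies
$$\alpha+\beta\ge c\min\big\{1,\ d^{1/4}/\sqrt m\big\}.$$
The same lower bound holds for the worst-case expected average regret of every randomized online algorithm.
\end{enumerate}
\end{theorem}

By comparison, empirical risk minimization over $\W$ has expected excess risk $O(\sqrt{\log d/m})$ for the pair in (b).

We now return to similarity learning. For a symmetric matrix $A$, let $K_A(x,x')=x^TAx'$. The empirical error of \cite{Bellet,GY}, with margin $1$, is
$$\E_\bz(A)=\frac1m\sum_{i\in\N_m}\big(1-y_iK_A(x_i,\mu_\bz)\big)_+,\qquad \mu_\bz=\frac1m\sum_{j\in\N_m}y_jx_j .$$
For a matrix norm $\|\cdot\|$ with dual $\|\cdot\|_*$, the bounds of \cite{GY} are of order $\cR_m+X_*/\sqrt m$, where
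$$X_*=\sup_{x,x'\in\X}\|x'x^T\|_*,\qquad
\cR_m=\EX_{\bz,\sigma}\sup_{\tilde x\in\X}\Big\|\frac1m\sum_{i\in\N_m}\sigma_iy_ix_i\tilde x^T\Big\|_* .$$
The quantity $\cR_m$ is the Rademacher average of the linear predictors $\{A\tilde x:\|A\|\le1,\ \tilde x\in\X\}$. Theorem \ref{thm:upper}, applied to their normalized convex hull, therefore covers every matrix norm. The following example shows that its loss occurs in this setting too.

\begin{example}\label{exm:sim}
Let $\X$ be the unit ball of $N_d$, and consider the matrix norm $\|A\|=\max_{x,x'\in\X}|K_A(x,x')|$.
\begin{enumerate}[(a)]
\item $X_*\le1$ and $\cR_m\le C\sqrt{\log d/m}$ for every distribution and every $m$.
\item The class $\{A\tilde x:\|A\|\le1,\ \tilde x\in\X\}$ has $\kappa\ge c\sqrt d$. Hence the theorem of \cite{KST} gives no bound on $\cR_m$ below $c\,d^{1/4}/\sqrt m$.
\item Let $A_\bz$ minimize $\E_\bz+\Omega$, where $\Omega$ is any regularizer on symmetric matrices which is infinite for $\|A\|>1$. Let $\alpha=\sup_\bz[\E_\bz(A_\bz)-\min_{\|A\|\le1}\E_\bz(A)]$, and let $\beta$ be the uniform stability of the loss $(1-yK_{A_\bz}(x,\mu_\bz))_+$. Then $\alpha+\beta+1/m\ge c$ whenever $2\le m\le c\sqrt d$.
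\end{enumerate}
\end{example}

The second example shows that Theorem \ref{thm:upper} is nearly sharp over the whole range of $T$.

\begin{example}\label{exm:sum}
Let $d=nd_0$ with $d_0\ge8$, and consider the norm $\sum_{l\in\N_n}N_{d_0}(x^l)$ of $x=(x^1,\ldots,x^n)\in(\R^{d_0})^n$. Then $\sqrt n\le T\le C\sqrt{n\log d}$ and $\kappa\ge c\sqrt{nd}$. In particular, $\kappa\ge c\sqrt d\,T/\sqrt{\log d}$.
\end{example}

We close this section with two remarks. Firstly, our results determine the exponent of $d$, but a logarithmic gap remains in Corollary \ref{cor:ratio}. Secondly, the stability lower bounds concern regularization schemes. Algorithms of another kind, based on subsampling, are uniformly stable with rates that are slower in $m$ but depend on the norm only through $T$, see \cite{SSSS}.

\section{Related Work}\label{sec:related}

In this section, we review the studies closest to ours and the ideas that we borrow.

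Uniform stability was applied to metric learning by Jin et al.\ \cite{Jin} and to similarity learning by Bellet et al.\ \cite{Bellet}. Rademacher bounds for general matrix norms were given in \cite{Cao,GY}. Kakade et al.\ \cite{KST,KSST} found strongly convex functions for many vector and matrix norms. Uniformly stable optimization in non-Euclidean norms was studied in \cite{AK,Vary}, where a strongly or uniformly convex regularizer is assumed or explicitly known. We ask instead how good the best regularizer is for an arbitrary norm.

Pisier \cite{Pisier75} characterized uniformly convex and uniformly smooth renormings by martingale inequalities. Building on this, Srebro et al.\ \cite{SST} showed that mirror descent with a suitable regularizer is nearly optimal for online learning. Its optimality for statistical learning depends on the relation between martingale type and Rademacher type, see \cite{Sridharan}. These notions of type 2 coincide for Banach lattices and UMD spaces \cite{LT,Pisier16}. James \cite{James78} showed that they differ in general, and Pisier and Xu \cite{PX} gave further examples by interpolation. These spaces shatter trees of every depth $k$, but the natural tree spans $2^k-1$ dimensions, which yields only $\kappa\ge c\log d$. We use James' theorem as a black box and reduce the dimension to nearly $k^2$. Theorem \ref{thm:upper} shows that this exponent is optimal.

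The proof of Theorem \ref{thm:upper} uses Gaussian smoothing. Its role in optimization, including a factor $d^{1/4}$ in the Euclidean case, is known from Duchi et al.\ \cite{DBW}. Its interpretation as regularization is due to Abernethy et al.\ \cite{ALST}. We choose the covariance by optimal design \cite{KW} and bound the bias by $T$.

The proof of Theorem \ref{thm:main} starts from a random projection \cite{JL}. Random projections are a standard way to approximate a matrix of small factorization norm by one of low rank, see Alon et al.\ \cite{ALSV}. Such an approximation controls a prescribed finite set of vectors, whereas property (a) concerns all families of vectors in $\R^d$. Lemma \ref{lem:random}(b) and the norm (\ref{eq:norm}) are designed for this purpose. Lemma \ref{lem:lattice} is an instance of the classical fact that $2$-convex lattices with finite concavity have type 2 \cite{LT}. Section \ref{sec:lower} adapts the block argument of Ben-David et al.\ \cite{BPS} and the be-the-leader argument of Kalai and Vempala \cite{KV}.

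\section{Strongly Convex Regularizers for General Norms}\label{sec:upper}

In this section, we prove Theorem \ref{thm:upper} and record why a shattered tree obstructs strong convexity. Let $N$ be the norm whose unit ball is the convex hull of $\X\cup(-\X)$. Its dual norm is $\|\cdot\|_\X$.

\noindent{\bf Proof of Theorem \ref{thm:upper}:} The proof has two steps.

{\bf Step 1}: We smooth $h$. By Lemma \ref{lem:KW} in the Appendix, there is a probability measure $\nu$ on $\X$ such that $\Sigma=\int xx^Td\nu(x)$ is invertible and $x^T\Sigma^{-1}x\le d$ on $\X$. By convexity,
\begin{equation}\label{eq:design}
(\delta^T\Sigma^{-1}\delta)^{1/2}\le\sqrt d\,N(\delta)\qquad\hbox{for all }\delta\in\R^d .
\end{equation}
Let $G$ be a centered Gaussian vector with covariance $\Sigma$. If the $x_i$ are drawn independently from $\nu$, then $m^{-1/2}\sum_{i\in\N_m}\sigma_ix_i$ converges to $G$ in distribution. Since $h$ is continuous and nonnegative, Fatou's lemma gives $\EX h(G)\le T$. Define $\Phi(u)=\EX h(u+G)$. Jensen's inequality and the subadditivity of $h$ give
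\begin{equation}\label{eq:bias}
h\le\Phi\le h+T .
\end{equation}
The function $\Phi$ is infinitely differentiable, and $\nabla h\in\W$ almost everywhere. We differentiate twice in a direction $\delta$, placing one derivative on $h$ and the other on the Gaussian density. This gives
$$\delta^T\nabla^2\Phi(u)\,\delta=\EX\big[\la\nabla h(u+G),\delta\ra\;\delta^T\Sigma^{-1}G\big]\le N(\delta)\,(\delta^T\Sigma^{-1}\delta)^{1/2}.$$
By (\ref{eq:design}) and Taylor's formula,
\begin{equation}\label{eq:smooth}
\Phi(u+\delta)\le\Phi(u)+\la\nabla\Phi(u),\delta\ra+\tfrac12\sqrt d\,N(\delta)^2 .
\end{equation}

{\bf Step 2}: We pass to the conjugate $\Phi^*(w)=\sup_u[\la w,u\ra-\Phi(u)]$. By (\ref{eq:bias}), $-T\le\Phi^*\le0$ on $\W$. Let $w,w'\in\W$ and $\bar w=tw+(1-t)w'$. Evaluate the suprema defining $\Phi^*(w)$ and $\Phi^*(w')$ at $u+(1-t)\delta$ and $u-t\delta$, respectively. Then (\ref{eq:smooth}) yields
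$$t\Phi^*(w)+(1-t)\Phi^*(w')\ge\la\bar w,u\ra-\Phi(u)+t(1-t)\Big[\la w-w',\delta\ra-\tfrac12\sqrt d\,N(\delta)^2\Big].$$
The supremum of the right-hand side over $u$ and $\delta$ is $\Phi^*(\bar w)+t(1-t)\|w-w'\|_\X^2/(2\sqrt d)$. Hence
\begin{equation}\label{eq:f}
f=\sqrt d\,\big(\Phi^*-\Phi^*(0)\big)
\end{equation}
satisfies (\ref{eq:sc}). As $\Phi^*$ is even and convex, we have $0\le f\le\sqrt d\,T$ on $\W$. \hfill$\Box$

The following lemma is standard, and we include its short proof.

\begin{lemma}\label{lem:tree}
If a pair shatters a tree of depth $k$ with margin $\gamma$, then $\kappa\ge\gamma^2k/2$.
\end{lemma}

\begin{proof}
Let $f$ satisfy (\ref{eq:sc}) with $0\le f\le D$, and let $f^*(u)=\sup_{w\in\W}[\la w,u\ra-f(w)]$. For $w,w'\in\W$ and $x\in\X$, inequality (\ref{eq:sc}) with $t=1/2$ gives
\begin{align*}
&\tfrac12\big[\la w,u+\gamma x\ra-f(w)\big]+\tfrac12\big[\la w',u-\gamma x\ra-f(w')\big]\\
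&\qquad\le f^*(u)+\tfrac\gamma2\|w-w'\|_\X-\tfrac18\|w-w'\|_\X^2\le f^*(u)+\tfrac12\gamma^2 .
\end{align*}
Thus $\EX f^*(u+\gamma\sigma_1x)\le f^*(u)+\gamma^2/2$. Let $Z=\gamma\sum_{j\in\N_k}\sigma_jx_{\sigma_{<j}}$. Iterating from $f^*(0)\le0$, we get $\EX f^*(Z)\le\gamma^2k/2$. On the other hand, $f^*(Z)\ge\la w_\sigma,Z\ra-D\ge\gamma^2k-D$.
\end{proof}

\section{Estimating Rademacher Averages}\label{sec:rad}

In this section, we construct the norm of Theorem \ref{thm:main}. We say that a seminorm $p$ has \emph{type constant at most} $\tau$ if $\EX p(\sum_ig_ia_i)\le\tau(\sum_ip(a_i)^2)^{1/2}$ for all finite families $(a_i)$.

We need some notation for the tree $V$. The \emph{branch} of $s\in\{-1,1\}^k$ is $P_s=\{s_{<j}:j\in\N_k\}$. A \emph{tail} is a set $\{s_{<j}:j_0\le j\le k\}$ with $j_0\in\N_k$. There are at most $4^k$ tails. A \emph{subtree} is a possibly empty set $S\subset V$ which contains all prefixes of its elements. If $S$ is a subtree, then $P_s\setminus S$ is a tail or is empty, and there are at most $|S|$ distinct nonempty sets $P_s\cap S$.

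Let $(e_v)$ be the standard basis of $\R^V$. For $a\in\R^V$, let $\one_Ia$ be obtained by setting the coordinates outside $I$ to zero. Define
$$L_s(a)=\sum_{j\in\N_k}s_j\,a_{s_{<j}},\qquad \|a\|_P=\sqrt k\,\max_s\|\one_{P_s}a\|_2 .$$
The Cauchy--Schwarz inequality gives $|L_s(a)|\le\|a\|_P$.

The plan is to embed $\R^d$ randomly in $\R^V$, so that each $e_v$ is close to the image in the norm $\|\cdot\|_P$. We measure $e_v$ in James' space and the error in $\|\cdot\|_P$. The latter norm has a large type constant on $\R^V$, since it is a maximum over exponentially many branches. We will show that, for a Gaussian vector in the image, only polynomially many branches matter.

We begin with the seminorm supplied by James' space.

\begin{lemma}\label{lem:J}
There is a seminorm $\|\cdot\|_J$ on $\R^V$, with type constant at most $C$, such that $\|e_v\|_J\le8$ and $|L_s(a)|\le\|a\|_J$ for all $v$, $s$ and $a$.
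\end{lemma}

\begin{proof}
Take $Y$, $y_i$ and $y_j^*$ from Lemma \ref{lem:James} in the Appendix, and put $y_0=0$. Identify $\{-1,1\}^k$ with $\N_{2^k}$ in lexicographic order. For $v\in V$, the sequences beginning with $(v,-1)$ and with $(v,1)$ form adjacent intervals $(p,q]$ and $(q,r]$. Define a linear map $J:\R^V\to Y$ by $Je_v=2(y_r-2y_q+y_p)$. Then $y_s^*(Je_v)$ equals $-1$ on the first interval, $1$ on the second, and $0$ elsewhere. Hence $y_s^*(Ja)=L_s(a)$, and $\|a\|_J=\|Ja\|_Y$ satisfies the two inequalities. The Gaussian type inequality follows from the Rademacher one by writing $g_i=\sigma_i|g_i|$ and conditioning on the $|g_i|$.
\end{proof}

The next norm is a version of $\|\cdot\|_P$ with a bounded type constant. For a probability measure $\pi$ on $\{-1,1\}^k$, let $\pi(v)=\pi\{s:v\in P_s\}$. For $0<\theta\le1/2$, define
$$\|a\|_\theta=\Big(k\max_\pi\sum_{v\in V}\pi(v)^{1-\theta}a_v^2\Big)^{1/2}.$$

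\begin{lemma}\label{lem:lattice}
The norm $\|\cdot\|_\theta$ has type constant at most $\sqrt{2/\theta}$, and
\begin{equation}\label{eq:interp}
\|a\|_P\le\|a\|_\theta\le\|a\|_P^{1-\theta}\big(\sqrt k\,\|a\|_2\big)^\theta .
\end{equation}
\end{lemma}

\begin{proof}
Point masses $\pi$ give the first inequality in (\ref{eq:interp}). The second follows from H\"older's inequality and $k\sum_v\pi(v)a_v^2\le\|a\|_P^2$.

Let $Z=\sum_ig_ia_i$. Choose measurably a maximizer $\pi_g$ in the definition of $\|Z\|_\theta$, and let $\bar\pi=\EX\pi_g$. A centered Gaussian variable satisfies $(\EX|Z_v|^p)^{2/p}\le p\,\EX Z_v^2$ for $p\ge2$. By H\"older's inequality,
\begin{align*}
\EX\|Z\|_\theta^2&=k\sum_v\EX\big[\pi_g(v)^{1-\theta}Z_v^2\big]\le k\sum_v\bar\pi(v)^{1-\theta}\big(\EX|Z_v|^{2/\theta}\big)^\theta\\
&\le\frac2\theta\sum_ik\sum_v\bar\pi(v)^{1-\theta}(a_i)_v^2\le\frac2\theta\sum_i\|a_i\|_\theta^2 .\qedhere
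\end{align*}
\end{proof}

We now come to the key lemma. In part (b), the subtree depends on the distribution of $G$ but not on its value.

\begin{lemma}\label{lem:random}
Let $k\le d$ and $\Lambda=\sqrt d/k$. There are Euclidean unit vectors $\xi_v\in\R^d$, $v\in V$, such that the map $U:\R^d\to\R^V$ given by $(Ux)_v=\la x,\xi_v\ra$ has the following properties.
\begin{enumerate}[(a)]
\item $\|U\xi_v-e_v\|_P\le5/\Lambda$ for every $v\in V$.
\item For every centered Gaussian vector $G$ in $\R^d$ with $\EX\|G\|_2^2\le1$, there is a subtree $S$ with $|S|\le d^4$ and $\EX\|\one_{V\setminus S}UG\|_P\le6/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $\xi_v$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For $\|x\|_2\le1$,
$$\EX_\xi\exp\big(\tfrac d4\la x,\xi_v\ra^2\big)=\EX_{g_1}\EX_\xi\exp\big(g_1\sqrt{d/2}\,\la x,\xi_v\ra\big)\le\EX e^{g_1^2/4}=\sqrt2 .$$
Therefore, for every $I\subset V$ with $|I|\le k$,
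\begin{equation}\label{eq:mgf}
\EX_\xi\exp\Big(\frac d4\sum_{v\in I}\la x,\xi_v\ra^2\Big)\le2^{k/2}.
\end{equation}
Fix $v$ and $s$, condition on $\xi_v$, and apply (\ref{eq:mgf}) with $x=\xi_v$ and $I=P_s\setminus\{v\}$. By Markov's inequality, $\|\one_{P_s}(U\xi_v-e_v)\|_2^2>20k/d$ has probability at most $2^{k/2}e^{-5k}$. There are at most $4^k$ choices of $(v,s)$. So (a) fails with probability at most $(4\sqrt2\,e^{-5})^k<1/4$.

For (b), let $\mathcal B$ be a $d^{-1/2}$-net in the Frobenius unit ball of $\R^{d\times d}$, with $|\mathcal B|\le(3\sqrt d)^{d^2}$. Let $g$ be a standard Gaussian vector in $\R^d$. For $B\in\mathcal B$, put $\omega_B=Bg/\|Bg\|_2$, with $\omega_B=0$ if $Bg=0$. Call a tail $I$ \emph{bad for $B$} if
$$\EX_g\exp\Big(\frac d4\sum_{v\in I}\la\omega_B,\xi_v\ra^2\Big)>32^k .$$
By (\ref{eq:mgf}), Fubini's theorem and Markov's inequality, this event has probability at most $16^{-k}$. It depends only on the $\xi_v$ with $v\in I$, so the events for pairwise disjoint tails are independent. The probability that some $B\in\mathcal B$ has $d^3$ pairwise disjoint bad tails is thus at most
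$$(3\sqrt d)^{d^2}\,(4^k16^{-k})^{d^3}\le\big(3\sqrt d\;4^{-d}\big)^{d^2}\le3/4 .$$
We can therefore fix vectors $\xi_v$ for which (a) holds and no such $B$ exists.

Now let $G$ be as in (b). It is distributed as $B_0g$ with $\|B_0\|_F\le1$. Choose $B\in\mathcal B$ with $\|B-B_0\|_F\le d^{-1/2}$. Take a maximal family of pairwise disjoint tails that are bad for $B$, and let $S$ be the union of the branches containing them. Then $S$ is a subtree and $|S|\le kd^3\le d^4$. By maximality, none of the tails $P_s\setminus S$ is bad. Bounding a maximum of exponentials by their sum and using Jensen's inequality, we obtain
$$\EX\max_s\sum_{v\in P_s\setminus S}\la\omega_B,\xi_v\ra^2\le\frac4d\log\big(4^k32^k\big)\le\frac{20k}d .$$
Since $\EX\|Bg\|_2^2\le1$, the Cauchy--Schwarz inequality gives $\EX\|\one_{V\setminus S}UBg\|_P\le\sqrt{20}/\Lambda$. Finally, $\|Ux\|_P\le k\|x\|_2$ for all $x$, so $\EX\|U(B_0-B)g\|_P\le1/\Lambda$. Adding the two estimates proves (b).
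\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}:} If $d^{1/2-\gep}\le20$, then $k=1$ and the Euclidean norm has properties (a) and (b). Otherwise $d>400$ and $k\le d^{1/2-\gep}/10$, so that $\Lambda=\sqrt d/k\ge10d^\gep$. Let $\theta=\gep/8$, take $U$ from Lemma \ref{lem:random}, and define
\begin{equation}\label{eq:norm}
N(x)=\|x\|_2+\min_{Ux=a+b+\zeta}\Big\{\|a\|_J+\|b\|_\theta+d^{-2}\|a+b\|_2+\Lambda\|\zeta\|_P\Big\}.
\end{equation}
The minimum is attained, because the expression is coercive in $(b,\zeta)$ and these determine $a$. It is a seminorm in $x$, so $N$ is a norm. We proceed in three steps.

{\bf Step 1}: We exhibit the tree. The decomposition $a=e_v$, $b=0$, $\zeta=U\xi_v-e_v$ gives $N(\xi_v)\le1+8+1+5=15$. Put $x_v=\xi_v/15$, and define $w_s$ by $\la w_s,x\ra=L_s(Ux)$. Each of $\|\cdot\|_J$, $\|\cdot\|_\theta$ and $\Lambda\|\cdot\|_P$ dominates $|L_s|$. Hence $|\la w_s,x\ra|\le N(x)$, that is, $w_s\in\W$. For $v=s_{<j}$ we have $L_s(e_v)=s_j$, and Lemma \ref{lem:random}(a) gives
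$$s_j\la w_s,x_v\ra\ge\frac1{15}\Big(1-\frac5\Lambda\Big)\ge\frac1{30}.$$
This proves (b).

{\bf Step 2}: To prove (a), assume that $\sum_iN(x_i)^2\le1$. Let $Ux_i=a_i+b_i+\zeta_i$ be optimal decompositions in (\ref{eq:norm}), and put
$$G=\sum_ig_ix_i,\qquad a=\sum_ig_ia_i,\qquad b=\sum_ig_ib_i,\qquad\zeta=\sum_ig_i\zeta_i .$$
Then $UG=a+b+\zeta$, and
\begin{equation}\label{eq:moments}
\EX\|G\|_2^2\le1,\qquad\EX\|a+b\|_2^2\le d^4,\qquad\sum_i\|\zeta_i\|_P^2\le\Lambda^{-2}.
\end{equation}
In this step we show that
\begin{equation}\label{eq:zeta}
\EX\|\zeta\|_P\le C\sqrt{\log d}\,/\Lambda .
\end{equation}
Let $S$ be the subtree given by Lemma \ref{lem:random}(b) for $G$. By (\ref{eq:moments}), at most $d^6$ nodes satisfy $\EX(a+b)_v^2\ge d^{-2}$. Adding these nodes and their prefixes to $S$ gives a deterministic subtree $S'$ with $|S'|\le2d^7$.

We first work on $S'$. For $I=P_s\cap S'$, consider $\sqrt k\,\|\one_I\zeta\|_2$ as a function of $(g_i)$. Its mean and its Lipschitz constant are both at most $(\sum_ik\|\one_I\zeta_i\|_2^2)^{1/2}\le1/\Lambda$. There are at most $2d^7$ nonempty sets $I$. Lemma \ref{lem:max} in the Appendix gives
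$$\EX\|\one_{S'}\zeta\|_P\le\big(1+\sqrt{2\log(2d^7)}\big)/\Lambda .$$

Outside $S'$ we use $\zeta=UG-(a+b)$. Since $S\subset S'$, we have $\EX\|\one_{V\setminus S'}UG\|_P\le6/\Lambda$. The coordinates of $a+b$ outside $S'$ are fewer than $2^k$ centered Gaussian variables, each of variance at most $d^{-2}$. Using Lemma \ref{lem:max} again,
$$\EX\|\one_{V\setminus S'}(a+b)\|_P\le k\,\EX\max_{v\notin S'}|(a+b)_v|\le\frac kd\sqrt{2\log2^{k+1}}\le\frac{2k\sqrt k}d\le\frac2\Lambda .$$
These three estimates prove (\ref{eq:zeta}).

{\bf Step 3}: We remove the logarithm by changing the decomposition. Let
$$\zeta'=\one_{V\setminus S}UG,\qquad b'=b+(\zeta-\zeta').$$
Then $UG=a+b'+\zeta'$ and $a+b'=\one_SUG$. As $|S|\le d^4$ and the $\xi_v$ are unit vectors, $\|\one_SUG\|_2\le d^2\|G\|_2$. Consequently,
\begin{equation}\label{eq:new}
d^{-2}\,\EX\|a+b'\|_2\le1,\qquad\Lambda\,\EX\|\zeta'\|_P\le6 .
\end{equation}
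The correction $\zeta-\zeta'=\one_SUG-(a+b)$ satisfies $\EX\|\zeta-\zeta'\|_2\le2d^2$. By (\ref{eq:zeta}) and (\ref{eq:new}), it also satisfies $\EX\|\zeta-\zeta'\|_P\le C\sqrt{\log d}/\Lambda$. We apply (\ref{eq:interp}) and H\"older's inequality, and use $2\sqrt k\le d$ and $\Lambda^{1-\theta}\ge d^{\gep/2}$, to get
$$\EX\|\zeta-\zeta'\|_\theta\le\Big(\frac{C\sqrt{\log d}}\Lambda\Big)^{1-\theta}d^{3\theta}\le C\sqrt{\log d}\;d^{-\gep/8}\le\frac{2C}{\sqrt\gep}.$$
Lemmas \ref{lem:J} and \ref{lem:lattice} give $\EX\|a\|_J\le C$ and $\EX\|b\|_\theta\le4/\sqrt\gep$. Inserting the decomposition $a+b'+\zeta'$ into (\ref{eq:norm}), we conclude that
$$\EX N(G)\le1+\EX\|a\|_J+\EX\|b\|_\theta+\EX\|\zeta-\zeta'\|_\theta+1+6\le C/\sqrt\gep .$$
This proves (a).

Finally, Jensen's inequality gives $\EX N(\sum_i\sigma_ix_i)\le\sqrt{\pi/2}\;\EX N(\sum_ig_ix_i)$, so (a) implies $T\le C/\sqrt\gep$. By (b) and Lemma \ref{lem:tree}, $\kappa\ge k/1800$. \hfill$\Box$

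\noindent{\bf Proof of Corollary \ref{cor:ratio}:} The bounds on $\kappa/T^2$ follow from Theorem \ref{thm:upper}, the inequality $T\ge1$, and (\ref{eq:Nd}). For a martingale difference sequence $(u_t)$ and $\eta>0$, inequalities (\ref{eq:bias}) and (\ref{eq:smooth}) give
$$\eta\,\EX N\Big(\sum_tu_t\Big)\le\EX\Phi\Big(\eta\sum_tu_t\Big)\le T+\tfrac12\sqrt d\,\eta^2\sum_t\EX N(u_t)^2 .$$
Optimizing over $\eta$ yields $M^2\le2\sqrt d\,T\le2\sqrt d\,T^2$. For the norm $N_d$, the differences $u_j=\sigma_jx_{\sigma_{<j}}$ lie in the unit ball and their sum has norm at least $k/30$. Hence $M\ge\sqrt k/30\ge c\,d^{1/4}$. \hfill$\Box$

\section{Stability and Regret via Shattered Trees}\label{sec:lower}

In this section, we prove Theorem \ref{thm:algorithms} and the examples. A sequence $(x_t)$ in $\X$ is \emph{predictable} if each $x_t$ is a function of $\sigma_1,\ldots,\sigma_{t-1}$.

\begin{lemma}\label{lem:blocks}
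Suppose that the dual pair of $N$ shatters a tree of depth $k$ with margin $\gamma$. Then, for every $n\in\N$, there is a predictable sequence with
$$\EX N\Big(\sum_{t\in\N_n}\sigma_tx_t\Big)\ge\frac\gamma2\sqrt{n\min\{n,k\}} .$$
\end{lemma}

\begin{proof}
Let $k'=\min\{n,k\}$ and $q=\lfloor n/k'\rfloor\ge n/(2k')$. Divide the first $k'q$ indices into $k'$ consecutive blocks of length $q$. Let $Z_j$ be the sum of the $\sigma_t$ in block $j$, and let $s_j$ be its sign, with $s_j=1$ if $Z_j=0$. Put $x_t=x_{s_{<j}}$ in block $j$, and $x_t=0$ for $t>k'q$. Extend $s$ arbitrarily to length $k$. Then $\la w_s,\sum_t\sigma_tx_t\ra\ge\gamma\sum_j|Z_j|$. The result follows from the Khinchin inequality $\EX|Z_j|\ge\sqrt{q/2}$, see \cite{Szarek}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:algorithms}:} For (a), take $\Omega=\lambda f$ on $\W$ and $\Omega=\infty$ elsewhere, where $f$ is the lower semicontinuous function (\ref{eq:f}). Then $\alpha\le\lambda\sqrt d\,T$. If $\bz$ and $\bz'$ differ in one example, strong convexity of the two objectives gives $\lambda\|w_\bz-w_{\bz'}\|_\X^2\le\frac2m\|w_\bz-w_{\bz'}\|_\X$. Hence $\beta\le2/(\lambda m)$, and optimizing over $\lambda$ gives the claim.

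In the online setting, play $\nabla\Phi(\eta\sum_{i<t}y_ix_i)\in\W$ in round $t$. The hinge loss is affine on $\W$. Summing (\ref{eq:smooth}) over the rounds and using (\ref{eq:bias}) bounds the total regret by $T/\eta+\sqrt d\,\eta m/2$. The minimum of this expression is $(2\sqrt d\,Tm)^{1/2}$.

For (b), let $n=\lfloor m/2\rfloor\ge m/3$ and take the sequence of Lemma \ref{lem:blocks}. Put $\mu=\frac1m\sum_{t\in\N_n}\sigma_tx_t$, so that
\begin{equation}\label{eq:mu}
\EX N_d(\mu)\ge\tfrac1{180}\min\big\{1,\sqrt{k/m}\big\}.
\end{equation}
Let $\bz_t$ contain two copies of each of $(x_1,\sigma_1),\ldots,(x_t,\sigma_t)$. Let $\bz$ contain one copy of each of $(x_1,\sigma_1),\ldots,(x_n,\sigma_n)$. All these samples are filled up to size $m$ with the example $(0,1)$, whose loss is always $1$. Define
$$\ell_t(w)=(1-\sigma_t\la w,x_t\ra)_+-1,\qquad Q_t=\min_w\Big[\frac2m\sum_{i\le t}\ell_i(w)+\Omega(w)\Big].$$
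Then $Q_0=0$, and $Q_t$ is attained at $w_{\bz_t}$. The samples $\bz_t$ and $\bz_{t-1}$ differ in at most two examples, so
$$Q_t\ge Q_{t-1}+\frac2m\ell_t(w_{\bz_t})\ge Q_{t-1}+\frac2m\big(\ell_t(w_{\bz_{t-1}})-2\beta\big).$$
Since $\sigma_t$ is independent of $x_t$ and $w_{\bz_{t-1}}$, we have $\EX\ell_t(w_{\bz_{t-1}})\ge0$. Hence $\EX Q_n\ge-2\beta$.

Now let $D=\mathscr E_\bz(w_\bz)-1=\frac1m\sum_t\ell_t(w_\bz)$. Comparison with $w=0$ gives $D+\Omega(w_\bz)\le0$, and therefore $Q_n\le2D+\Omega(w_\bz)\le D$. As $\min_\W\mathscr E_\bz=1-N_d(\mu)$, we obtain
$$\alpha\ge\EX\big[D+N_d(\mu)\big]\ge\EX N_d(\mu)-2\beta .$$
The sample $\bz_0$ shows that $\alpha\ge0$. Thus $\alpha+\beta\ge\frac12\EX N_d(\mu)$, and the claim follows from (\ref{eq:mu}) and (\ref{eq:Nd}).

For the online bound, use Lemma \ref{lem:blocks} with $n=m$ and labels $\sigma_t$. Every algorithm has expected loss at least $1$ in each round, while the best $w\in\W$ has total loss $m-N_d(\sum_t\sigma_tx_t)$. \hfill$\Box$

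\noindent{\bf Proof of Example \ref{exm:sim}:} If $\|A\|\le1$ and $\tilde x\in\X$, then $A\tilde x\in\W$. Conversely, let $w$ have dual norm $1$, and choose $\tilde x\in\X$ with $\la w,\tilde x\ra=1$. Then $A=ww^T$ has $\|A\|=1$ and $A\tilde x=w$. By scaling, the class $\{A\tilde x\}$ equals $\W$. Parts (a) and (b) now follow from (\ref{eq:Nd}).

For (c), assume $m\le k$ and use the samples $\bz_t$ and $\bz$ of the previous proof. On the unit ball the loss is affine, and $\E_\bz(A)=1-\mu_\bz^TA\mu_\bz$ for every sample. Write $\mu_t=\mu_{\bz_t}$, $A_t=A_{\bz_t}$ and $\delta_t=\mu_t-\mu_{t-1}=2\sigma_tx_t/m$. Let $Q_t=\min_A[\Omega(A)-\mu_t^TA\mu_t]$. Evaluating the objective of $Q_{t-1}$ at $A_t$, and then using stability twice, we get
$$Q_t\ge Q_{t-1}-2\delta_t^TA_t\mu_t+\delta_t^TA_t\delta_t\ge Q_{t-1}-2\delta_t^TA_{t-1}\mu_{t-1}-\frac{8\beta}m-\frac4{m^2}.$$
The term $\delta_t^TA_{t-1}\mu_{t-1}$ has mean zero, so $\EX Q_n\ge-4\beta-2/m$.

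Let $D=\E_\bz(A_\bz)-1=-\mu^TA_\bz\mu$. As before, $D+\Omega(A_\bz)\le0$. Since $\mu_n=2\mu$, we have $Q_n\le4D+\Omega(A_\bz)\le3D$. The matrices $ww^T$ with $w\in\W$ show that $\min_{\|A\|\le1}\E_\bz(A)\le1-N_d(\mu)^2$. By (\ref{eq:mu}),
$$\alpha\ge\EX\big[D+N_d(\mu)^2\big]\ge180^{-2}-\frac43\beta-\frac2{3m}.$$
Together with $\alpha\ge0$, this proves (c). \hfill$\Box$

\noindent{\bf Proof of Example \ref{exm:sum}:} Taking one unit vector from each of the $n$ summands shows that $T\ge\sqrt n$. For $x_1,\ldots,x_m$ in the unit ball, Theorem \ref{thm:main}(a) and the Cauchy--Schwarz inequality give
$$\EX\sum_{l\in\N_n}N_{d_0}\Big(\sum_i\sigma_ix_i^l\Big)\le C\sqrt{\log d}\sum_{l\in\N_n}\Big(\sum_iN_{d_0}(x_i^l)^2\Big)^{1/2}\le C\sqrt{nm\log d}.$$
The dual unit ball is the product of the $n$ dual unit balls. Traversing the trees of the $n$ summands one after another therefore gives a shattered tree of depth at least $cn\sqrt{d_0}=c\sqrt{nd}$, with margin $1/30$. Lemma \ref{lem:tree} completes the proof. \hfill$\Box$

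\section{Conclusion}\label{sec:conclusion}

We compared the Rademacher approach and the strong convexity approach to learning with a general norm on $\R^d$. The worst-case gap between them is $d^{1/4}$, up to a factor $O(\sqrt{\log d})$. The same gap separates the Rademacher bound from the stability bounds of all regularization schemes and from the regret of all online algorithms. The Rademacher analysis of similarity learning in \cite{GY} is therefore polynomially stronger than the strong convexity analysis for some matrix norms, although the two agree on the usual examples.

Several questions remain. Firstly, we do not know the exact logarithmic factor in Corollary \ref{cor:ratio}, or whether a norm with bounded $T$ can have $\kappa$ of order $\sqrt d$. Secondly, the norm (\ref{eq:norm}) is defined by exponentially many random vectors. It would be interesting to know whether a polynomial gap occurs for a norm that can be evaluated in polynomial time.

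\section*{Appendix}

We collect here the classical results used in Sections \ref{sec:upper} and \ref{sec:rad}.

\begin{lemma}\label{lem:KW}{\rm(Kiefer and Wolfowitz \cite{KW})}
If a compact set $\X$ spans $\R^d$, then there is a probability measure $\nu$ on $\X$ such that $\Sigma=\int xx^Td\nu(x)$ is invertible and $x^T\Sigma^{-1}x\le d$ for all $x\in\X$.
\end{lemma}

The next statement combines the existence of a non-reflexive space of type 2 \cite{James78} with James' characterization of non-reflexivity \cite{James64}. See also \cite{Pisier16}.

\begin{lemma}\label{lem:James}
There are a real Banach space $Y$ and a constant $C$ with the following properties. For every finite family $u_i\in Y$, we have $\EX\|\sum_i\sigma_iu_i\|_Y^2\le C^2\sum_i\|u_i\|_Y^2$. Moreover, there are sequences $(y_i)_{i\ge1}$ and $(y_j^*)_{j\ge1}$ in the unit balls of $Y$ and $Y^*$ such that $y_j^*(y_i)=1/2$ for $j\le i$, and $y_j^*(y_i)=0$ for $j>i$.
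\end{lemma}

The last fact follows from Gaussian concentration and the maximal inequality for sub-Gaussian variables, see \cite{BLM}.

\begin{lemma}\label{lem:max}
If $F_1,\ldots,F_n$ are $L$-Lipschitz functions of a standard Gaussian vector, then $\EX\max_iF_i\le\max_i\EX F_i+L\sqrt{2\log n}$.
\end{lemma}

\end{document}
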